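# Window Causal Graph Discovery in Time Series with an Optimal Number of Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many conditional independence (CI) tests are needed to recover the window causal graph of $d$ time series with lags up to $\tau$. The CDiT method of Xia *et al.* uses $\Theta(d^2\tau)$ tests on every input, and its quadratic dependence on $d$ was conjectured to be optimal. Under weaker assumptions, and still testing one pair of variables at a time, we recover the graph with $m\log_2(d^2\tau/m)+O(d+m+r^2\tau)$ tests. Here $r$ is the number of series without a lag-one self-link, and $m$ is the number of links other than such self-links. We prove a matching lower bound for every $r\ne1$. For sparse autoregressive systems the count is thus nearly linear in $d$ and logarithmic in $\tau$. We also extend the method to contemporaneous links and, for autoregressive systems, to an unknown maximum lag.

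## 1 Introduction

Constraint-based methods infer causal relations among time series without a parametric model, and CI tests are their main cost. With $d$ series and $\tau$ lags there are $d^2\tau$ candidate links. Xia *et al.* [2025] proposed CDiT, with a soundness and completeness guarantee and a number of tests quadratic in $d$. They reasoned that each pair of series must be tested at least once, and conjectured that this complexity is the best possible. Contemporaneous links were left open.

We show that most pairs of series never need to be tested. If an autoregressive cause of a series is left out of the conditioning set, the series remains dependent on its own distant past. One test between two values of the *same* series can therefore screen a whole group of candidate causes. We call this an *echo test*.

Our **theoretical contributions**, with $m$ and $r$ as above, are the following.

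1. We give a sound and complete algorithm that uses at most $m\log_2(d^2\tau/m)+r(r+1)\tau+3d+15m$ tests (Theorem 1). It takes the same input as CDiT and also allows self-links of higher order.
2. We extend it to contemporaneous links (Theorem 2), and remove the need to know $\tau$ when all series are autoregressive (Corollary 1).
3. We prove lower bounds, valid also for randomized algorithms (Theorem 3). They show that order $d^2\tau$ tests are needed exactly when a constant fraction of the links may be present or a constant fraction of the series may lack a lag-one self-link.

## 2 Preliminaries

Let $X^p_t$ be the value of series $p\in[d]$ at time $t\in\mathbb Z$. All series are observed. Logarithms are to base 2, and $s\log(n/s)$ means $0$ when $s=0$.

**Definition 1** *(Causal graph and links).* The full-time causal graph $\mathcal G$ has the nodes $X^p_t$ and an edge from each direct cause to its effect. It is *stationary* if it is invariant under time shifts. Its edges then fall into *links* $(p,q,v)$, each consisting of the edges $X^p_{t-v}\to X^q_t$ for all $t$. To discover the window causal graph is to list the links.

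**Definition 2** *(Memory and sparsity).* Series $p$ *has memory* if the *memory link* $(p,p,1)$ is present. We write $r$ for the number of series without memory, $m$ for the number of non-memory links, and $k$ for the largest number of contemporaneous (lag 0) parents of a node.

**Definition 3** *(CI test).* A test asks whether $x\perp\!\!\!\perp y\mid Z$, for two single nodes $x,y$ and a finite set $Z$ of other nodes. As in the analysis of CDiT, the answers are exact.

The *family* of a node consists of the node and its parents. The *ancestral set* of a test consists of $Z\cup\{x,y\}$ and all their ancestors. The *moral graph* of the test joins two nodes if they lie in the family of some node of that set. Two directed acyclic graphs (DAGs) are *Markov equivalent* if they have the same skeleton and v-structures.

**Fact 1** [Lauritzen *et al.*, 1990]. $Z$ d-separates $x$ and $y$ if and only if every path between them in the moral graph of the test meets $Z$.

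**Fact 2** [Verma and Pearl, 1990]. Markov equivalent DAGs have the same d-separations.

Both facts pass from finite DAGs to $\mathcal G$, since a d-connection or a moral path is witnessed by finitely many nodes.

## 3 Related Works

Constraint-based methods for time series examine the candidate links one by one. This holds for PCMCI [Runge *et al.*, 2019], for PCMCI+ [Runge, 2020], which allows contemporaneous links, and for CDiT. SyPI [Mastakouri *et al.*, 2021] uses memory links to recognize causes, with two tests per candidate series and target. The recent CEDAR [Fesanghary, 2026] builds on SyPI and assumes that every series has memory, but still screens all $d(d-1)\tau$ cross links.

For $n$ variables without time structure and in-degree at most $\Delta$, MARVEL [Mokhtarian *et al.*, 2021] uses $O(n^2+n\Delta^22^\Delta)$ tests, and $\Omega(n^2+n\Delta2^\Delta)$ are necessary. Franquesa Monés *et al.* [2026] give bounds in terms of the largest undirected clique of the essential graph. Our Lemma 4 adapts the elimination rule of MARVEL, applied after conditioning on the past in the spirit of PCMCI+. Our lower bounds use the device, found in both papers, of altering one edge so that few tests notice.

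Lugosi *et al.* [2021] learn tree-like undirected graphs with subquadratically many queries, but each query returns a covariance. Our Lemma 5 is a variant of known group testing procedures [Hwang, 1972; Cheng *et al.*, 2014]. Group testing would apply directly if a test could compare one variable with a whole set. Our contribution is to implement it with tests between single variables. The intuition that omitted regressors cause serial correlation is classical [Cochrane and Orcutt, 1949].

## 4 Method

**General assumptions**, numbered as in [Xia *et al.*, 2025]:

- **A1, A2.** The process is Markov and faithful to $\mathcal G$, so tests report d-separation.
- **A3.** No edge points backward in time.
- **A4.** $\mathcal G$ is acyclic.
- **A5.** $\mathcal G$ is stationary.
- **A6.** Every link has lag at most $\tau$, where $\tau\ge1$.
- **A7.** No self-link has lag greater than 1.
- **A8.** No link is contemporaneous.

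We assume A1–A6 throughout. We use A8 only where stated, and our algorithms never use A7.

**Terminology notation:**

- **T1.** The *test window* is $W=\{X^p_t: p\in[d],\ -2\tau-1\le t\le0\}$.
- **T2.** For $x,y\in W$, $\mathrm{Dep}(x,y;F)$ is the statement $x\not\perp\!\!\!\perp y\mid W\setminus(F\cup\{x,y\})$. It costs one test.
- **T3.** The *blanket* $B(q)$ consists of the nodes other than $X^q_0$ that lie with $X^q_0$ in the family of a node at time 0. Their times are in $[-\tau,0]$. Under A8, $B(q)$ is the parent set of $X^q_0$.
- **T4.** For $1\le\sigma\le\tau$, the set $\{X^p_t:t\le-\sigma\}$ is a *tail* if $X^p_{-\sigma-1}$ and $X^p_{-\sigma}$ lie in the family of a node at a negative time. A series with memory has a tail with $\sigma=1$.

We use two observations repeatedly.

**(O1)** *If a test of $X^q_0$ mentions no positive time and conditions on all of $B(q)$, it reports independence.* Indeed, all neighbors of $X^q_0$ in its moral graph lie in $B(q)$.

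**(O2)** *If $F$ is contained in a union of tails, the ancestral set of the test $\mathrm{Dep}(x,y;F)$ contains $W$.* Shifting the family in T4 shows that every node of a tail has a strictly later child at a time at most 0. Following such children from a node of $F\cap W$ leads to $W\setminus F$. In particular, consecutive nodes of a tail inside $W$ are adjacent in the moral graph of the test.

The first lemma locates lags within one series.

**Lemma 1.** *(a) For $x\in W\setminus\{X^q_0\}$, $\mathrm{Dep}(x,X^q_0;\emptyset)$ holds if and only if $x\in B(q)$.*

*(b) Let $I=\{X^p_{-b},\dots,X^p_{-a}\}$ lie in a tail, with $a\le b\le\tau$. Then $\mathrm{Dep}(X^p_{-b},X^q_0;I)$ holds if and only if $I$ meets $B(q)$.*

*Proof.* Both "only if" parts follow from (O1). By (O2), every node of $B(q)$ is adjacent to $X^q_0$ in the moral graph of either test. This proves (a). In (b), a node of $I\cap B(q)$ is also joined to $X^p_{-b}$ by a path inside $I$, so Fact 1 gives dependence. □

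The second lemma screens many series at once.

**Lemma 2** *(Echo at the effect). Let $A\subseteq[d]\setminus\{q\}$. In each of the following cases, $\mathrm{Dep}(X^q_{-\tau-1},X^q_0;F)$ holds if and only if $F$ meets $B(q)$.*

*(a) $F$ is a union of tails of series in $A$.*

*(b) $F$ consists of all nodes of the series in $A$, each of which has memory and has no node of negative time in $B(q)$.*

*Proof.* If $F$ misses $B(q)$, apply (O1). Otherwise take $X^p_{-v}\in F\cap B(q)$ and a node $z$ at time 0 whose family contains $X^p_{-v}$ and $X^q_0$. Let $z'$ be $z$ shifted to time $-\tau-1$. Its family contains $X^p_{-v-\tau-1}$ and $X^q_{-\tau-1}$. The sequence

$$X^q_0,\ X^p_{-v},\ X^p_{-v-1},\ \dots,\ X^p_{-v-\tau-1},\ X^q_{-\tau-1}\tag{1}$$

lies in $W$ and avoids the conditioning set. It remains to show that it is a path of the moral graph.

In case (a) this follows from (O2). In case (b), we cannot have $z=X^j_0$ with $j\in A$, since then $X^j_{-1}\in B(q)$. So $z,z'\in W\setminus F$, and both are in the ancestral set. The inner nodes of (1) are ancestors of $z$, and consecutive ones are joined by memory edges. □

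A series without memory may have no tail, and then Lemma 2 does not apply to it. The next lemma provides a dichotomy. We can find its effects lag by lag, using an echo in the series itself, until it acts on some series at two consecutive lags. From that lag on, it has a tail.

**Lemma 3** *(Echo at the cause). Assume A8. Let $p$ have no memory, let $C_v=\{q:(p,q,v)\text{ is a link}\}$, so that $C_0=\emptyset$, and let $1\le v\le\tau$.*

*(a) If $C_{v-1}\cap C_v\ne\emptyset$, then $\{X^p_t:t\le-v\}$ is a tail.*

*(b) Suppose $C_{i-1}\cap C_i=\emptyset$ for $1\le i\le v$. Let $A$ be a set of series with memory, disjoint from $C_{v-1}$, and put*

$$F=\{X^q_{-1}:q\in A\}\cup\{X^q_0:q\notin A\}.$$

*Then $\mathrm{Dep}(X^p_{-v-1},X^p_{-v};F)$ holds if and only if $A$ meets $C_v$.*

*Proof.* Write $u=X^p_{-v}$ and $u'=X^p_{-v-1}$. If $j\in C_{v-1}\cap C_v$, both are parents of $X^j_{-1}$. This proves (a).

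For (b), if $q\in A\cap C_v$, the path $u'\to X^q_{-1}\to X^q_0\leftarrow u$ is d-connecting.

Suppose instead that $A\cap C_v=\emptyset$. By A8, the nodes of the ancestral set at time 0 are the $X^q_0$ with $q\in A$, and none is a child of $u$. So each moral neighbor of $u$ lies in $W$ and is of one of three kinds.

*Case 1: a parent of $u$.* Its time is at most $-2$. It is not $u'$, because $p$ has no memory.

*Case 2: a child $X^j_{-v+i}$, with $1\le i\le v-1$ and $j\in C_i$.* Its time is negative. If that time is $-1$, then $j\in C_{v-1}$, so $j\notin A$.

*Case 3: another parent of such a child.* Its time is at most $-2$. It is not $u'$, because $j\notin C_{i+1}$.

Thus every neighbor of $u$ is conditioned on, and Fact 1 gives independence. □

Without A8, blankets may also contain children and co-parents, and a further step is needed. Let $V$ be the set of nodes at time 0 and $P=W\setminus V$. Let $D$ be the DAG on $W$ formed by the edges of $\mathcal G$ into $V$ and a complete DAG on $P$. For $a\in V$, $b\in W\setminus\{a\}$ and $S\subseteq V$, let $\langle a,b\mid S\rangle$ be the test of $a$ and $b$ given $(P\cup S)\setminus\{a,b\}$.

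These tests have the same answers in $\mathcal G$ and $D$. Indeed, a moral path from $a$ that avoids the conditioning set stays in $V$ until it reaches $b$, and the moral edges touching $V$ are the same in both graphs.

For $U\subseteq V$, let $D_U$ be the subgraph of $D$ induced on $P\cup U$. Call $U$ *valid* if $D_U$ answers correctly all such tests on its own nodes. For $y\in U$, let $N_U(y)$ be the set of other nodes that share a family of $D_U$ with $y$, and put $K_U(y)=N_U(y)\cap U$. Then $V$ is valid and $N_V(X^q_0)=B(q)$. Consider two conditions on $y$.

- **(E1)** $\langle y,x\mid S\rangle$ reports dependence for all $x\in N_U(y)$ and $S\subseteq K_U(y)$.
- **(E2)** $\langle z,x\mid S\cup\{y\}\rangle$ reports dependence for all $z\in K_U(y)$, $x\in N_U(y)\setminus\{z\}$ and $S\subseteq K_U(y)$.

**Lemma 4.** *Let $U$ be valid and $y\in U$.*

*(a) If $y$ has no child in $D_U$, then $|K_U(y)|\le k$, and (E1) and (E2) hold.*

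*(b) If (E1) holds, every node of $N_U(y)$ is adjacent to $y$ in $D_U$.*

*(c) If both hold, reversing the edges out of $y$ gives a DAG Markov equivalent to $D_U$ in which $y$ has parent set $N_U(y)$. Moreover, $U\setminus\{y\}$ is valid.*

*Proof.* (a) Here $N_U(y)$ is the parent set of $y$. Adjacent nodes are always dependent, and so are two parents of a node that is conditioned on.

(b) Suppose $x\in N_U(y)$ is not adjacent to $y$. Let $H$ consist of $P\cup\{x,y\}$ and their ancestors in $D_U$, and take $S=K_U(y)\cap H$. The ancestral set of $\langle y,x\mid S\rangle$ is $H$. It contains no common child of $x$ and $y$, since $D_U$ is acyclic and has no edge from $U$ to $P$. So $x$ is not a neighbor of $y$ in the moral graph of this test, and all neighbors of $y$ are conditioned on. This contradicts (E1).

(c) We first show that each child $z$ of $y$ is adjacent to every $x\in N_U(y)\setminus\{z\}$. Suppose not. If $x$ is a descendant of $z$, it is a child of $y$ by (b), and we exchange the two nodes. So assume that $x$ is not a descendant of $z$. Let $S$ be the set of parents of $z$ in $U\setminus\{y\}$, so that $S\subseteq K_U(y)$. The test $\langle z,x\mid S\cup\{y\}\rangle$ conditions on all parents of $z$ and mentions no proper descendant of $z$. It therefore reports independence, contradicting (E2).

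The reversal makes $y$ a sink, so it creates no cycle. It destroys no v-structure $y\to z\leftarrow x$, by (b). It creates no v-structure $z\to y\leftarrow x$, by the previous paragraph. The two DAGs are thus Markov equivalent, and Fact 2 applies. Deleting the sink $y$ leaves $D_{U\setminus\{y\}}$ and affects no test that omits $y$. □

## 5 Algorithm

We need a search routine. Suppose that $s$ of $n$ ordered items are marked, with $s$ unknown, and that a query tells whether an interval contains a marked item. Having found $j-1$ marked items, **Scan** queries the block of the next $\lceil n/j\rceil$ items, or all remaining items if there are fewer. A negative block is discarded. In a positive block, Scan finds the first marked item by bisection and resumes just after it. Put $\phi(s,n)=s\log(n/s)$.

**Lemma 5.** *Scan finds all marked items with at most $\phi(s,n)+5s+1$ queries.*

*Proof.* Negative blocks are disjoint and nonempty, and all but the last have length at least $n/(s+1)$. So there are at most $s+1$ of them. The $j$-th marked item costs at most $1+\lceil\log\lceil n/j\rceil\rceil\le2+\log(n/j)$ queries. Since $s!\ge(s/e)^s$, these costs sum to at most $\phi(s,n)+(2+\log e)s$. □

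Alg. 1 combines Scan with Lemmas 1–3. The number $\sigma_p$, where defined, specifies the tail of series $p$.

**Algorithm 1** (Lagged links). *Input:* the process and $\tau$. *Output:* all links found.

1. Decide each link $(p,p,1)$ by Lemma 1(a). Let $R$ be the set of series without memory, and set $\sigma_p=1$ for $p\notin R$.
2. Decide all links with $p,q\in R$ by Lemma 1(a).
3. For each $p\in R$ and $v=1,\dots,\tau$:
   - Decide $(p,q,v)$ for each $q\in C_{v-1}$ by Lemma 1(a).
   - If one of these is present, set $\sigma_p=v$ and go to the next $p$.
   - Otherwise complete $C_v$ by scanning the series outside $R\cup C_{v-1}$ with Lemma 3(b).
4. For each $q\in[d]$:
   - Scan the series $p\ne q$ for which $\sigma_p$ is defined, with Lemma 2(a).
   - For each series $p$ found, scan its lags $\sigma_p,\dots,\tau$ with Lemma 1(b).
   - If $q\notin R$, scan the lags $2,\dots,\tau$ of $q$ itself with Lemma 1(b).

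**Theorem 1.** *Under A1–A6 and A8, Alg. 1 returns the window causal graph using at most*

$$m\log\frac{d^2\tau}{m}+r(r+1)\tau+3d+15m\tag{2}$$

*CI tests. It is given neither $m$ nor any information about memory.*

*Proof.* Step 3 maintains the hypothesis of Lemma 3(b) until it stops, and Lemma 3(a) then supplies the tail. So every query is answered correctly. Self-links are decided in Steps 1, 2 and 4. A link $(p,q,v)$ with $p\ne q$ is decided in Step 4 if $\sigma_p$ is defined and $v\ge\sigma_p$, and in Step 2 or 3 otherwise.

At most $d+r^2\tau+m$ tests are made outside the scans. To count the others, note that $\phi$ is nondecreasing in $n$ and, by the log-sum inequality,

$$\textstyle\sum_i\phi(s_i,n_i)\le\phi\big(\sum_is_i,\sum_in_i\big).$$

Suppose Step 4 finds $s$ pairs $(p,q)$, and $\ell\ge s$ lags for these pairs. Since $s\le d^2$, the $\phi$-terms of these scans total at most

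$$\phi(s,d^2)+\phi(\ell,s\tau)\le\ell\log\frac{d^2}{s}+\ell\log\frac{s\tau}{\ell}=\phi(\ell,d^2\tau),\tag{3}$$

where all terms vanish if $s=0$. Suppose the scans of self-lags find $\ell'$ links and those of Step 3 find $\ell''$. Each of these two groups of scans has at most $d^2\tau$ items in total. With $\mu=\ell+\ell'+\ell''$, all $\phi$-terms sum to at most

$$\phi(\mu,3d^2\tau)=\mu\log\frac{3d^2\tau}{m}+\phi(\mu,m)\le\mu\log\frac{3d^2\tau}{m}+m.\tag{4}$$

No link is counted twice in $\mu$, so $s\le\mu\le m$. There are at most $2d+s+r\tau$ scans, so the remaining terms of Lemma 5 contribute at most $5(s+\mu)+2d+s+r\tau\le11m+2d+r\tau$. Adding up gives (2), since $13+\log3<15$. □

Alg. 2 drops A8. It receives a set $R$ that contains every series without memory. The choice $R=[d]$ is always allowed, and $R=\emptyset$ is allowed when all series have memory.

**Algorithm 2** (Lagged and contemporaneous links). *Input:* the process, $\tau$ and $R$. Answers are stored, so no test is repeated.

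1. Set $\sigma_p=1$ for $p\notin R$. Compute each $B(q)$ as follows.
   - Test the nodes of the series in $R$ at times $-\tau,\dots,0$, other than $X^q_0$, by Lemma 1(a).
   - Run Step 4 of Alg. 1 for $q$. If $q\notin R$, include $X^q_{-1}$.
   - Test $X^p_0$ by Lemma 1(a) for each series $p\ne q$ found there. Scan the remaining series outside $R\cup\{q\}$ with Lemma 2(b).
2. Set $U=V$. While $U\ne\emptyset$:
   - Examine the nodes $y\in U$ by increasing $|K_U(y)|$. Check (E1), and check (E2) only if (E1) holds. Stop at the first $y$ satisfying both.
   - Declare $N_U(y)$ to be the parent set of $y$.
   - For $z\in K_U(y)$ and $x\in N_U(y)\setminus\{z\}$, decide whether $x\in N_{U\setminus\{y\}}(z)$ by the test $\langle z,x\mid U\setminus\{y\}\rangle$. Delete $y$ from $U$.
3. Return the stationary graph with the declared parent sets.

**Theorem 2.** *Under A1–A6, Alg. 2 returns a graph Markov equivalent to $\mathcal G$. With $\lambda=\log(3d^2\tau/m)$, it uses at most*

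$$|R|\,d(\tau+1)+O\big(d+(k+1)\,m\,(\lambda+2^k)\big)$$

*CI tests. The implied constant is absolute, and neither $m$ nor $k$ is an input.*

*Proof. Correctness.* Step 1 is correct by Lemmas 1 and 2. By Lemma 4, $U$ stays valid, a suitable $y$ always exists, and only nodes with $|K_U(y)|\le k$ are examined. When $y$ is deleted, two other nodes can cease to share a family only if both lie in $N_U(y)$. The update tests decide these pairs correctly by Fact 1.

We claim that the declared parent sets of the nodes of $U$, with the complete DAG on $P$, form a DAG Markov equivalent to $D_U$. This follows by induction, from the last deletion back to the first. Adding a sink with the same parents to two Markov equivalent DAGs preserves their equivalence. By Lemma 4(c), adding $y$ to $D_{U\setminus\{y\}}$ in this way gives a DAG equivalent to $D_U$.

For $U=V$, the claim shows that the output has the skeleton of $\mathcal G$, and the same v-structures involving a contemporaneous edge. The other v-structures are determined by the skeleton and the time order.

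*Cost of Step 1.* Put $B'(q)=B(q)\setminus\{X^q_{-1}\}$. Let $z\in V$ have $m_z$ incoming non-memory links, of which $k_z\le\min(k,m_z)$ are contemporaneous. Its family contains at most $(k_z+1)m_z+k_z\le(2k+1)m_z$ pairs $(X^q_0,x)$ with $x\in B'(q)$. Hence

$$\textstyle\sum_q|B'(q)|\le(2k+1)m.\tag{5}$$

The estimates (3) and (4) apply, with the scans of Lemma 2(b) in place of those of Lemma 3(b), and with $\mu\le(2k+1)m$. Step 1 therefore costs at most $|R|d(\tau+1)+O(d+(k+1)m\lambda)$.

*Cost of Step 2.* The sets $N_U(y)$ only shrink. So all tests ever made for (E1) at $y$ belong to the list defined when (E1) is first checked there, and the same holds for (E2).

For $y=X^q_0$, (E1) costs at most one test if $B'(q)=\emptyset$, and at most $2^{k+1}|B'(q)|$ otherwise. By (5), the total is $O(d+(k+1)2^km)$.

Let $\delta_y$ count the non-memory edges of $D$ at $y$, so that $\sum_{y\in V}\delta_y\le2m$. Tests for (E2) and updates occur only if (E1) holds and $K_U(y)\ne\emptyset$. Then Lemma 4(b) gives $\delta_y\ge1$ and $|N_U(y)|\le\delta_y+1\le2\delta_y$. These tests number at most $\sum_y2k(2^k+1)\delta_y\le4k(2^k+1)m$. □

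By Fact 2, no method can determine more than the equivalence class from CI tests. With $R=[d]$, Theorem 2 retains the $O(d^2\tau)$ bound for every fixed $k$, without A7 or A8.

**Corollary 1.** *If all series are known to have memory, neither algorithm needs $\tau$ as an input. If $\tau$ is the true largest lag, then $d+\lceil\log\tau\rceil$ tests find a number $w$ with $\tau\le w<2\tau$, which can be used in its place.*

*Proof.* Test $X^q_{-w-1}$ against $X^q_0$, given all other nodes at times $-w,\dots,0$. If $B(q)$ has no node before time $-w$, (O1) gives independence. Suppose instead that $X^p_{-v}\in B(q)$ with $v>w$. By memory, the ancestral set contains every node of nonpositive time. So

$$X^q_0,\ X^p_{-v},\ \dots,\ X^p_{-v-w-1},\ X^q_{-w-1}$$

is a moral walk that avoids the conditioning set, and the test reports dependence. Start with $w=1$ and, for each $q$ in turn, double $w$ until the test reports independence. Doubling occurs only when $w<\tau$, and at the end no parent has lag above $w$. □

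**Discussion.** The bookkeeping of Alg. 1 takes $O(d\tau)$ time per test. Its running time is therefore of the order of (2) times $T_{CI}$, the cost of one test on $W$. Our conditioning sets have size $O(d\tau)$, which is the worst-case order for CDiT, although CDiT can use smaller ones on sparse graphs. Echo tests rely on faithfulness along paths of length up to $\tau+3$, and such dependence may be weak in finite samples. Our guarantees concern the number of exact tests, not the sample size.

## 6 Performance Evaluation

We evaluate the algorithms against lower bounds and report no experiments. In this section an algorithm sees only the d-separation answers to its tests. It may be adaptive and randomized, and may use any times. It makes at most $Q$ tests and must return the correct Markov equivalence class with probability at least $2/3$ on every graph considered.

### 6.1 Lower Bounds

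**Theorem 3.** *Let $d\ge2$, $1\le m\le d(d-1)\tau$ and $0\le r\le d$.*

*(a) On the graphs satisfying A3–A8 with at most $m$ non-memory links and at most $r$ series without memory,*

$$Q\ge\max\Big\{\log\sum_{j\le m}\binom{d(d-1)\tau}{j}-1,\ \ \frac{r(r-1)\tau}{3},\ \ \frac{\lfloor d/2\rfloor}{3}\Big\}.$$

*(b) Let $k\ge1$, $d\ge2k+1$ and $m\ge2(2k+1)^2$. On the graphs satisfying A3–A6 with memory in every series, at most $m$ non-memory links and at most $k$ contemporaneous parents per node, $Q\ge k2^km/96$.*

*Proof.* We use the following principle. Suppose that $L$ alternative graphs are not equivalent to a base graph, and that each test distinguishes at most one of them from the base. Then $Q\ge L/3$. To see this, run the algorithm with the same random seed on the base and on one alternative. With probability at least $1/3$ both runs are correct, and then the run on the base contains a distinguishing test. Now sum over the alternatives.

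(a) Give every series memory and choose at most $m$ of the $d(d-1)\tau$ cross links. These graphs have distinct skeletons, while for a fixed seed the algorithm has at most $2^Q$ outputs. This gives the first bound.

For the second, let the base have $r$ series with no links, and only memory links on the other series. An alternative adds one lagged link between two distinct series among those $r$. Each new edge is a connected component of the full-time graph. So a test changes its answer only if its two variables are the ends of a new edge, and they determine the link.

For the third, let the base consist of all memory links. The $i$-th alternative adds $(2i-1,2i,1)$. It affects only tests whose two variables both lie in series $2i-1$ and $2i$.

(b) Put $n=\min(d,\lfloor\sqrt{m/2}\rfloor)$ and $h=\lfloor m/(2n^2)\rfloor$. Then $n\ge2k+1$, $h\ge1$ and $m/4\le n^2h\le m/2$. Also $h\le\tau$: this follows from $m\le d^2\tau$ if $n=d$, and $h=1$ otherwise.

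Call the first $n$ series the *block*. Call $k$ of them *core* series and the rest *outer* series. Include all links $(p,q,v)$ within the block with $1\le v\le h$, and give the series outside the block only their memory links. Join two block series contemporaneously unless both are outer. There are at most $2n^2h\le m$ non-memory links.

Choose an outer series $b$, a core series $a$, and a set $S$ of other core series. Orient the contemporaneous edges in the order $b$, $S$, $a$, the remaining core series, the remaining outer series. Each node has at most $k$ contemporaneous parents, and no v-structure involves a contemporaneous edge. So all these graphs are Markov equivalent, and any of them serves as the base.

An alternative is obtained from the graph for $(b,S,a)$ by deleting one lagged link $(p,a,v)$ with $p\ne a$. The number of alternatives is

$$(n-k)\,k2^{k-1}(n-1)h\ge k2^kn^2h/8\ge k2^km/32.$$

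Suppose this deletion changes the answer to a test with conditioning set $Z$. Both tested variables must lie in the block. Shift time so that the latest block node mentioned by the test has time 0. Before and after the deletion, the ancestral set contains $X^b_0$, and hence all block nodes of negative time. The ancestral set is therefore unchanged.

The deletion removes $X^p_{t-v}$ from the family of $X^a_t$. This node still shares a family with every other parent $x$ of $X^a_t$: that of $x$ if $x$ has time $t$, and that of $X^b_t$ otherwise. It still shares with $X^a_t$ the family of each contemporaneous child of $X^a_t$, and such a child exists because $n-k\ge2$.

So the moral graph can lose only the edge between $u=X^p_{-v}$ and $X^a_0$, and only when the ancestral set contains $X^a_0$ but none of its children. Then the test mentions $X^a_0$, and the other block nodes of the ancestral set at time 0 are those of the series in $\{b\}\cup S$.

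Since the answer changes, a path between the tested variables avoids $Z$, and every such path uses this edge. Hence $u\notin Z$, and $X^a_0$ is a tested variable. Every other parent of $X^a_0$ is a common moral neighbor of $u$ and $X^a_0$, so it must lie in $Z$. Consequently:

- $X^a_0$ is the only tested variable at time 0;
- the block nodes of $Z$ at time 0 are those of the series in $\{b\}\cup S$;
- $u$ is the only block node at times $-h,\dots,-1$ outside $Z$.

The test thus determines the alternative, and the principle applies. □

### 6.2 Comparison

The binomial sum in Theorem 3(a) is at least $2^m$ and at least $(d^2\tau/2m)^m$. Together with Theorem 1, this shows that for $r\ne1$ the optimal number of tests under the assumptions of CDiT is

$$\Theta\Big(d+r^2\tau+m\log\frac{2d^2\tau}{m}\Big).$$

For $r=1$ the upper bound has an additional $O(\tau)$ term. If $d^2\tau/m\to\infty$ and $d+r^2\tau=o(m\log(d^2\tau/m))$, Alg. 1 is optimal up to a factor $1+o(1)$.

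The conjecture of Xia *et al.* therefore holds in the worst case over all graphs, but it is not necessary to test every pair of series. Alg. 1 uses $o(d^2\tau)$ tests whenever $d\to\infty$, $r=o(d)$ and $m=o(d^2\tau)$. CDiT, PCMCI, PCMCI+ and CEDAR, counting its screening step, use at least $d(d-1)\tau$ on every input. For example, with $d=1000$, $\tau=5$, $m=3000$ and $r=0$, that is at least 4,995,000 tests, while (2) is below 81,000.

With contemporaneous links and $R=\emptyset$, Alg. 2 is optimal up to a constant factor for every fixed $k$. In the range of Theorem 3(b), it is optimal up to an absolute constant when $2^k\ge\lambda$, and within a factor $O(\log 2\lambda)$ otherwise.

## 7 Conclusion

Stationarity and memory allow one pairwise CI test to screen many candidate links. This reduces the number of tests for window causal graph discovery from $\Theta(d^2\tau)$ to $O(d+r^2\tau+m\log(2d^2\tau/m))$, which is optimal for $r\neq1$. The method also handles higher-order self-links and contemporaneous links, and an unknown maximum lag when all series have memory. Finite-sample guarantees, latent confounders, and the optimal dependence on $r$ in the presence of contemporaneous links are not addressed here.
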